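# Online Recommendation from Noisy Local Totals: Regret Limits of the Active Ball

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Song, Tekin and van der Schaar proposed a recommender system that decides in period $t$ from the selection counts and average payoffs of item clusters among the $\lfloor t^\alpha\rfloor$ nearest past contexts. We ask how well any rule can learn from such totals, when each is observed with Gaussian noise of standard deviation $t^\gamma$, $0\le\gamma<\alpha$. For Lipschitz payoffs, i.i.d. $d$-dimensional contexts with density bounded above and below, and an item tree of dimension $p$, we prove that the worst-case regret is $\Omega(T^{1-\kappa})$, where
$$\kappa=\min\Big\{\frac1{d+p+2},\ \frac{\alpha+d(\alpha-\gamma)}{p+2}\Big\}.$$
We construct an algorithm that matches this bound up to logarithmic factors, provided that $\gamma<2\kappa$ and the relevant clusters contain at least $T$ items each. The term $d(\alpha-\gamma)$ arises because recommendations carry information between overlapping balls, at a speed limited by the noise. If the balls are replaced by fixed nested partitions of the same size, the lower bound holds without this term. Thus small moving balls with noisy totals can be polynomially better than partitions with exact records.

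*Index terms*— Recommender systems; contextual bandits; nearest neighbors; regret lower bounds.

## 1. INTRODUCTION

A large online service logs far more interactions than it can consult while serving one user. It can instead retrieve a summary of what similar users were shown and how they responded. Such a summary may be inexact, for example because noise is added before it is released.

The *One-Layer Clustering Recommendation (OLCR)* algorithm [1] works from an exact summary. It finds the *active ball*, which holds the $\lfloor t^\alpha\rfloor$ past contexts closest to the current one, and reads the count and average payoff of each cluster in that ball. For a fixed set of clusters, the bound in [1] with the best exploration parameter is $\tilde O(T^{1-\min\{\alpha/3,(1-\alpha)/d\}})$, where $\tilde O$ hides logarithmic factors. This leaves open how much a better rule could gain, and whether a moving ball has any advantage over a partition.

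With unrestricted access to the history, the optimal regret exponent is $1-1/(d+p+2)$ [2][3]; see [4] for finitely many arms. For finitely many arms, nearest-neighbor algorithms reach this exponent by using about $t^{2/(d+2)}$ neighbors [5], or by choosing their number from the data [6]. The algorithm in [7] looks up one neighbor, but it also updates a global data structure. These works do not give lower bounds in terms of the size of the ball or the precision of the summary.

Another line of work restricts what the learner remembers, either to the latest periods [8][9] or to a memory of bounded size [10]. There, each period can inherit information from the period before it. With an active ball, consecutive users usually read unrelated records, and information has to cross the context space to be shared.

In this paper, we determine how fast it can cross. Suppose that a ball holds $m$ records and the noise has size $\sigma$. A message must be written into about $\sigma$ recommendations to be legible. While the time doubles, it can therefore be relayed about $m/\sigma$ times, advancing one radius each time. This suggests that a decision can draw on
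$$m\,(m/\sigma)^d$$
observations. We prove a regret lower bound corresponding to this number, and we attain it under the conditions stated in the abstract. Table I compares the settings.

**Table I. Comparison with existing results**

| | Information used for a decision | Item metric or tree | Lower bound depending on $\alpha,\gamma$ |
|---|---|---|---|
| [2][3] | Unrestricted | Yes | No |
| [5][6] | Exact nearest-neighbor statistics | Metric, in [5] | No |
| [7] | One neighbor and a global state | No | No |
| [1] | Exact totals in the active ball | Yes | No |
| This work | Exact or noisy totals in the active ball | Yes | Yes |

Our proofs borrow several ideas. The speed limit is in the spirit of the Lieb–Robinson bound [11]. We obtain it by counting paths of disagreement, as in [12]; a related count for social learning appears in [13]. The testing step follows [14]. The algorithm uses communication through actions [8][15], signal restoration by repeated voting [16], dithering [17], and successive elimination as in [4].

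## 2. SYSTEM MODEL

### 2.1. Recommender System

Contexts $x_1,x_2,\dots$ are i.i.d. in $[0,1]^d$, $d\ge1$, with an unknown density satisfying $0<f_{\min}\le f\le f_{\max}$. Distances are measured in a fixed norm. Recommending item $i$ in context $x$ yields an independent payoff in $[0,1]$ with mean $\mu_{i,x}$.

**Assumption 1 (Contexts):** $|\mu_{i,x}-\mu_{i,x'}|\le L_C\|x-x'\|$ for all $i,x,x'$.

### 2.2. Item cluster tree

The items are the leaves of a known finite tree, and its nodes are the clusters. Each layer $h$ partitions the items and has a diameter bound $\varepsilon_h$, where $1=\varepsilon_0\ge\varepsilon_1\ge\cdots$.

**Assumption 2 (Items):** If $i,i'$ share a cluster in layer $h$, then $|\mu_{i,x}-\mu_{i',x}|\le L_I\varepsilon_h$ for all $x$.

Let $h(\delta)$ be the first layer with $\varepsilon_h\le\delta$, and let $K(\delta)$ be its number of clusters.

**Assumption 3 (Item dimension):** There are constants $p\ge0$ and $A\ge1$ such that $\max\{2,\delta^{-p}/A\}\le K(\delta)\le A\delta^{-p}$ for $1/T\le\delta<1$.

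The next assumption is used only for the upper bound.

**Assumption 4 (Large item set):** Every cluster in layer $h(1/T)$ has at least $T$ items.

Assumptions 3 and 4 hold for a complete binary tree with the exponential metric $\varepsilon_h=\varepsilon^h$ of [1], if its depth is a sufficiently large multiple of $\ln T$. In that case $p=\ln2/\ln(1/\varepsilon)$. They hold with $p=0$ for a fixed number $K\ge2$ of clusters, each consisting of at least $T$ equivalent items.

### 2.3. Problem Formulation

In period $t$ the system selects a node $k_t$, recommends a uniformly random item of it, and receives $r_t$. We call $(k_t,r_t)$ the *record* of period $t$. With $\mu_{k,x}$ denoting the average over the items of $k$, the regret is
$$R(T)=E\sum_{t\le T}\Big(\max_i\mu_{i,x_t}-\mu_{k_t,x_t}\Big).$$

Fix $0<\alpha\le1$ and $\gamma\ge0$. The *window* $\mathcal W_t$ consists of the $\min\{t-1,\lfloor t^\alpha\rfloor\}$ earlier periods whose contexts are closest to $x_t$. The *totals* of node $k$ are
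$$N_k=\sum_{s\in\mathcal W_t}1\{k_s=k\},\qquad S_k=\sum_{s\in\mathcal W_t}r_s1\{k_s=k\}.$$

A *summary algorithm* observes every total with fresh, independent $\mathcal N(0,t^{2\gamma})$ noise. It selects $k_t$, possibly at random, from these observations, $t$, $x_t$, $T$, and a random seed drawn independently of the data. It has no other memory.

Our lower bound covers a larger class. An algorithm is *$\gamma$-stable* if, given the seed and all contexts, the following hold:

- The distribution of $k_t$ given the past depends only on the records in $\mathcal W_t$.
- Changing one of these records changes that distribution by at most $t^{-\gamma}$ in total variation.

Every summary algorithm is $\gamma$-stable. Indeed, changing one record moves the vector of totals by at most 2 in Euclidean norm. This moves the law of the observations by at most $2t^{-\gamma}/\sqrt{2\pi}$ in total variation. Any algorithm that uses only the exact records of its window, including OLCR, is 0-stable.

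Throughout, $L_C,L_I>0$. The constants $c,C>0$ may change from line to line, and depend only on $d,p,A,\alpha,\gamma,L_C,L_I,f_{\min},f_{\max}$ and the norm. We write
$$\nu=\alpha+d(\alpha-\gamma),\qquad \kappa(y)=\min\Big\{\frac1{d+p+2},\frac y{p+2}\Big\},\qquad\kappa=\kappa(\nu).$$

## 3. REGRET LOWER BOUND

For comparison we also consider *partition windows*. Here $\mathcal P_1,\mathcal P_2,\dots$ are deterministic partitions of the context space, each refining the previous one, and the parts of $\mathcal P_t$ have volume at most $t^{\alpha-1}$. The window of period $t$ consists of the earlier arrivals in the part $\mathcal P_t(x_t)$ that contains $x_t$.

**Theorem 1:** Let Assumption 3 hold, fix any admissible density, and let $T$ be sufficiently large. For each algorithm below, there are Bernoulli payoffs satisfying Assumptions 1 and 2 for which the stated bound holds.

(a) If the algorithm is $\gamma$-stable and $\gamma<\alpha$, then $R(T)\ge cT^{1-\kappa}$.

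(b) If it is $\gamma$-stable and $\gamma>\alpha$, then $R(T)\ge cT$.

(c) If it is 0-stable with partition windows, then $R(T)\ge cT^{1-\kappa(\alpha)}$.

*Proof:* See Appendix A.

## 4. PROPOSED RECOMMENDATION ALGORITHM

We now give the *Relay Clustering Recommendation (RCR)* algorithm. It uses nearly equivalent items of one good cluster as an alphabet, so that sending a message costs little regret.

**Regions.** Let $\lambda=\lceil\ln T\rceil$. RCR works in epochs $[n,2n)$, where $n\ge\sqrt T$ is a power of two. In each epoch it compares the $K=K(n^{-\kappa})$ clusters of layer $h(n^{-\kappa})$. Write $\langle y\rangle$ for the least power of two that is at least $y$, and set
$$Z=\langle\lambda^{d+6}n^{(1-\kappa(p+2))/d}\rangle,\qquad Y=Z\langle K^{1/d}\rangle,$$
$$B=\max\{Z,\langle\lambda n^{(1-\alpha)/d}\rangle\},\qquad V=\max\{Y,B\}.$$
These numbers define four grids of dyadic cubes.

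- A *cell*, of side $1/Z$, searches for one good cluster.
- A *district*, of side $1/Y$, samples one cluster. Each of the $K$ clusters is assigned its own district in every cell.
- A *box*, of side $1/B$, exchanges messages with adjacent boxes.
- A *plot*, of side $1/V$, lies in one district and one box.

Put $\sigma=(2n)^\gamma$ and $D=n/Y^d$. Let $J$ be the largest integer with $\lambda^22^{J-1}\le\sqrt D$, and let
$$e_i=\lambda^22^{J-i}/\sqrt D,\qquad i=1,\dots,J.$$

**Tags.** For each cluster at or above layer $h(1/T)$, fix a subcluster in that layer. Item number $a$ of this subcluster is *tag $a$* of the cluster. Different numbers always give different items. RCR selects only tags. Number 1 is used when there is nothing to record, and every other use receives a fresh number, fixed in advance. In each epoch, each cell has a *default* cluster.

**Ballots.** A *ballot* consists of a cube, a time interval and two fresh tags of the default cluster. Each user arriving in the cube during the interval votes $+1$ or $-1$, meaning that the system selects the corresponding tag. The *margin* is the sum of the votes. The *result* is the sign of the margin, with ties broken by a fair coin in the seed.

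A later user whose window contains the whole ballot observes the margin plus Gaussian noise of standard deviation at most $\sqrt2\sigma$. That user reads the sign of this observation as the result. A box *publishes* a bit by a unanimous ballot lasting $\lceil\lambda^2\sigma B^d\rceil$ periods.

**Quantization.** Let $X\in[0,n]$ be a count or payoff sum collected in a plot. To *compare* $X$ with a threshold $y$, the plot holds $2\lambda^2$ successive ballots of $\lfloor n/\lambda^5\rfloor$ periods each. In the first ballot, users vote the sign of their noisy observation of $X-y$. In each later ballot, they vote the sign of their noisy observation of the preceding margin. The last result is the outcome of the comparison.

Let $M=n/(V^d\lambda^6)$ and $w=\lceil\sqrt M\rceil$. To *quantize* $X$, the plot first bisects $[0,n]$ by $\log_2n$ comparisons, ending with an interval $[a,a+1]$. It then compares $X$ with $a+U$, where $U$ is a fresh uniform variable on $[-3w,3w]$ taken from the seed. If the outcome is $\chi\in\{\pm1\}$, the output is $\hat X=a+3w\chi$.

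**Table II. Relay Clustering Recommendation Algorithm**

1. Select tag 1 of the root until the first epoch. The root is the first default cluster.
2. In each epoch and each cell, declare all $K$ clusters active. For $i=1,\dots,J$:
   - **Sample.** For $2^{i-J-3}n$ periods, users in the district of an active cluster receive a fresh tag of that cluster, one tag per plot. Other users receive tag 1 of the default cluster.
   - **Quantize.** Each sampling plot quantizes the count and the payoff sum of its tag.
   - **Relay.** Add these values over the district of each active cluster $k$, obtaining $\hat N_k$, $\hat S_k$ and $\hat\mu_k=\hat S_k/\max\{\hat N_k,1\}$. Deliver $\hat\mu_k$ to its district. Deliver the largest estimate and its cluster to the whole cell.
   - **Eliminate.** Deactivate each cluster whose estimate is more than $2e_i$ below the largest.
3. **Hand over.** The *winner* is the cluster with the largest estimate in stage $J$. For the rest of the epoch, select fresh tags of the winner, one for each box of the next epoch.
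4. In the next epoch, a user takes as default the cluster whose handover tag, for the user's box, has the largest observed count.

The relay step proceeds in rounds. In each round, every box publishes $O(\lambda)$ bits computed from results in itself and in adjacent boxes of its cell.

If a district is a single plot, its quantized totals are already available to its box. Otherwise its plots are boxes. These pass partial sums to a corner along a shortest-path tree, and then pass the total back. Finally, each box repeatedly publishes the best estimate it has seen, together with its cluster, breaking ties by index. The whole step takes $O(B/Z)$ rounds.

The schedule is fixed in advance, and each user reconstructs the state it needs from the observed totals. Hence RCR is a summary algorithm.

**Theorem 2:** Let Assumptions 1–4 hold and let $0\le\gamma<\min\{\alpha,2\kappa\}$. Then, for $T\ge2$,
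$$R_{RCR}(T)\le C\,T^{1-\kappa}(\ln T)^{3+d(d+6)/2}.$$
RCR does not use $L_C$, $L_I$ or the context density.

*Proof:* See Appendix B.

Exact totals give the same exponent as $\gamma=0$, because an algorithm can add the noise itself. Theorems 1 and 2 immediately give the following.

**Corollary 1:** Let Assumptions 1–4 hold and let $0\le\gamma<\alpha$.

(a) Suppose that $\gamma<2/(d+p+2)$. Summary algorithms can attain the unrestricted rate $\tilde O(T^{1-1/(d+p+2)})$ if and only if
$$(d+1)\alpha-d\gamma\ \ge\ \frac{p+2}{d+p+2}.$$

(b) Suppose that $\gamma<2\kappa$ and $\alpha<(p+2)/(d+p+2)$. Then RCR has polynomially smaller worst-case regret than every algorithm that uses only the exact records of partition windows.

## 5. NUMERICAL COMPARISON

Table III evaluates the bounds for $d=2$ and $\alpha=1/6$. The entries come from the formulas, not from simulation. When $\gamma=\alpha/2$, the noise is as large as the sampling error of a sum over the whole ball. Even then, a ball of $m$ records is worth $m^{1+d/2}$ observations.

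**Table III. Exponents of $T$ in the regret**

| | $p=0$ | $p=1$ |
|---|---|---|
| OLCR, upper bound of [1] | 17/18 | – |
| Partition windows, lower bound | 11/12 | 17/18 |
| Active ball with $\gamma=\alpha/2$, optimal | 5/6 | 8/9 |
| Active ball with exact totals, optimal | 3/4 | 5/6 |
| Unrestricted history, optimal | 3/4 | 4/5 |

## 6. CONCLUSIONS

We have bounded from below the regret of every rule that learns only from noisy totals in an active ball. For large item sets and $\gamma<\min\{\alpha,2\kappa\}$, the bound is tight up to logarithmic factors. We have not shown tightness when $2\kappa\le\gamma<\alpha$, or when the rule can select only a bounded number of nodes. RCR serves to identify the limit, and its logarithmic factors are too large for practical use.

## APPENDIX A. PROOF OF THEOREM 1

Fix a period $t\in[T/2,T]$ and a set $\mathcal A_t\subseteq\{1,\dots,t-1\}$ determined by the contexts. The *truncated process* runs the algorithm in the periods of $\mathcal A_t\cup\{t\}$. In all other periods it writes the fixed record (root, 0). Let $\tilde k_t$ be its selection in period $t$.

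**Lemma 1 (Speed limit):** Let $\gamma<\alpha$. There are sets $\mathcal A_t$ with $E|\mathcal A_t|\le CT^\nu$ and the following property. For every $\gamma$-stable algorithm and all payoff distributions, the actual and truncated processes can be coupled so that $P(k_t\ne\tilde k_t)=o(1)$, uniformly.

*Proof:* If $\nu\ge1$, take all earlier periods. Now assume $\nu<1$, so that $\alpha<1$.

*Step 1: the set.* Let $j_0=\lfloor\log_2T^\alpha\rfloor$. For $j\ge j_0$ and $n=2^j$, define
$$I_j=[n,2n),\qquad m_j=(2n)^\alpha,\qquad \rho_j=C_1n^{(\alpha-1)/d},$$
$$\ell_j=\lceil6m_jn^{-\gamma}\rceil,\qquad\Gamma_j=\sum_{i\ge j}\ell_i\rho_i.$$
Since $\nu<1$, we have $\Gamma_j\le C2^{j(\nu-1)/d}$. Let $\mathcal A_t$ contain every $s<2^{j_0}$, and every $s<t$ that lies in some $I_j$ and satisfies $\|x_s-x_t\|\le\Gamma_j$. Then
$$E|\mathcal A_t|\le T^\alpha+C\sum_{j\ge j_0:\,2^j\le T}2^j\Gamma_j^d\le CT^\nu.$$

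For $C_1$ large, the ball of radius $\rho_j$ about $x_s$, $s\in I_j$, holds at least $2m_j$ earlier contexts in expectation. By the Chernoff bound, with probability $1-o(1)$ every such window with $s\le T$ has radius at most $\rho_j$. Call the contexts *regular* in that case.

*Step 2: counting chains.* A *chain of length $\ell$* is a sequence $s_0>\dots>s_\ell$ in $I_j$ with $s_{i+1}\in\mathcal W_{s_i}$ for all $i<\ell$.

Fix a decreasing sequence in $I_j$. Its first $\ell-1$ conditions are invariant under permutations of the contexts before period $s_{\ell-1}$. Given these conditions, exchangeability shows that the last one has probability
$$|\mathcal W_{s_{\ell-1}}|/(s_{\ell-1}-1)\le m_j/n.$$
By induction, the sequence is a chain with probability at most $(m_j/n)^\ell$. There are at most $n\cdot n^\ell/\ell!$ sequences. Hence the expected number of chains is at most
$$n\,m_j^\ell/\ell!.\tag{1}$$

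*Step 3: the coupling.* Use the same contexts and seed in both processes. In each period of $\mathcal A_t\cup\{t\}$, couple the selections maximally, and use the same payoff when they agree. Call $s\le t$ *bad* if its two records differ. For $s\in\mathcal A_t\cup\{t\}$, stability gives
$$P(s\text{ is bad}\mid\text{contexts, seed, past})\le s^{-\gamma}\,\#\{u\in\mathcal W_s:u\text{ is bad}\}.\tag{2}$$

Let $G_j$ be the event that no bad period before $2^j$ has its context within $\Gamma_j$ of $x_t$. The event $G_{j_0}$ always holds.

Fix $j$ and regular contexts, and put $b_s=P(G_j,\ s\text{ is bad}\mid\text{contexts})$. Suppose that $s\in I_j$, $s\le t$ and $\|x_s-x_t\|\le\Gamma_j-\rho_j$. On $G_j$, no member of $\mathcal W_s$ before $2^j$ is bad. Therefore (2) gives
$$b_s\le n^{-\gamma}\sum_{u\in\mathcal W_s\cap I_j}b_u.$$
If $\|x_s-x_t\|\le\Gamma_{j+1}=\Gamma_j-\ell_j\rho_j$, this inequality can be iterated $\ell_j$ times. So $b_s$ is at most $n^{-\gamma\ell_j}$ times the number of chains of length $\ell_j$ that start at $s$. Summing over $s$ and using (1),
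$$P(G_j\setminus G_{j+1},\ \text{regular contexts})\le n\,(e\,m_jn^{-\gamma}/\ell_j)^{\ell_j}\le n2^{-\ell_j}.$$
Since $\ell_j\ge(T^\alpha/2)^{\alpha-\gamma}$, the sum of these bounds over $2^j\le T$ is $o(1)$. Finally, if $t\in I_j$, then $G_{j+1}$ implies that $t$ is not bad. ∎

**Lemma 2 (Testing):** Let $1/T\le\delta<1$. Suppose that, for all $t\in[T/2,T]$,
$$\min\{T\delta^d,E|\mathcal A_t|\}\le C\delta^{-p-2}.\tag{3}$$
Suppose also that the processes can be coupled with $P(k_t\ne\tilde k_t)=o(1)$, uniformly over $t$ and the payoff distributions. Then some Bernoulli instance satisfying Assumptions 1 and 2 has $R(T)\ge cT\delta$.

*Proof:* Divide the context space into equal cubes of side $1/z$, where $z=\lceil1/\delta\rceil$. For $x$ in a cube $Q$, let $\phi(x)=2z\,\mathrm{dist}_\infty(x,\partial Q)$. Then $0\le\phi\le1$ and $E\phi(x_t)\ge f_{\min}/(d+1)$.

Independently for each $Q$, draw a cluster $v_Q$ uniformly from the $K=K(\delta)$ clusters of layer $h(\delta)$. With $\Delta=c_0\delta$ and $c_0\le1/4$, set
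$$\mu_{i,x}=\tfrac12+\Delta\,\phi(x)\,1\{i\in v_Q\},\qquad x\in Q.$$
These means are $4c_0$-Lipschitz in the maximum norm. They are equal within each cluster of layer $h(\delta)$. They differ by at most $c_0\delta$ in shallower layers, where $\varepsilon_h>\delta$. So Assumptions 1 and 2 hold for small $c_0$.

Consider the truncated process. Condition on the contexts and the seed, let $Q$ be the cube containing $x_t$, and condition also on $v_{Q'}$ for all $Q'\ne Q$. Let $H$ be the number of $s\in\mathcal A_t$ with $x_s\in Q$. Let $P_v$ be the law when $v_Q=v$, and let $P_0$ be the law when all means in $Q$ equal $1/2$. Write $\theta_v(k)$ for the fraction of the items of $k$ that lie in $v$, so that $\sum_v\theta_v(k)=1$.

For $0\le y\le1/4$, the Bernoulli divergence satisfies $\mathrm{kl}(\frac12,\frac12+y)\le4y^2$. The chain rule therefore gives
$$\sum_v\mathrm{KL}(P_0\|P_v)\le4\Delta^2H.$$
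By the Pinsker and Cauchy–Schwarz inequalities,
$$\frac1K\sum_vE_v\theta_v(\tilde k_t)\le\frac1K+\Delta\sqrt{2H/K}.$$

The regret of $\tilde k_t$ is $\Delta\phi(x_t)(1-\theta_{v_Q}(\tilde k_t))$. Since $K\ge2$, its overall expectation is at least
$$\Delta\Big(\frac{f_{\min}}{2(d+1)}-\Delta\sqrt{2E[H]/K}\Big).$$
By (3) and Assumption 3, $E[H]\le CK/\delta^2$. For small $c_0$, the last display is thus at least $c\Delta$.

The regret in one period lies in $[0,\Delta]$, so passing to the actual process loses only $o(\Delta)$. Sum over $t\in[T/2,T]$, and choose an instance whose regret is at least the average. ∎

*Proof of Theorem 1:* (a) Use Lemma 1 and $\delta=T^{-\kappa}$. By the definition of $\kappa$, either $T\delta^d$ or $T^\nu$ equals $\delta^{-p-2}$. So (3) holds and Lemma 2 applies.

(b) Take $\mathcal A_t=\varnothing$ and $\delta=1/2$. By (2), $P(k_t\ne\tilde k_t)\le t^{\alpha-\gamma}=o(1)$, and Lemma 2 applies.

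(c) Take $\mathcal A_t=\{s<t:x_s\in\mathcal P_s(x_t)\}$. Because the partitions are nested, this set contains the window of $t$ and the window of each of its own members. Hence the processes can be coupled with $k_t=\tilde k_t$. Moreover,
$$E|\mathcal A_t|\le f_{\max}\sum_{s\le T}s^{\alpha-1}\le CT^\alpha.$$
Apply Lemma 2 with $\delta=T^{-\kappa(\alpha)}$. ∎

## APPENDIX B. PROOF OF THEOREM 2

We may take $T$ large, and we extend the last epoch to its full length. A quantity is *negligible* if it is $O(T^{-a})$ for every $a$. All union bounds below are over polynomially many events.

Since $\kappa\le1/(d+p+2)$, we have $Z\ge n^\kappa$, and $Z$ is nondecreasing in $n$. So each cell lies inside a cell of the previous epoch. Assumption 3 gives
$$c\,n^{2\kappa}\lambda^{-d(d+6)}\le D\le Cn^{2\kappa}.\tag{4}$$
In particular, $1\le J\le\lambda$ and $1/2<e_1\le1$. Also $n/V^d\ge\min\{D,n^\alpha(2\lambda)^{-d}\}$. Since $\gamma<\min\{\alpha,2\kappa\}$ and $n\ge\sqrt T$, it follows that
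$$M\ge\sigma T^{c}.\tag{5}$$

**Lemma 3 (Schedule):** The $J$ stages take at most $n/2$ periods. Fewer than $T$ tag numbers are used over all epochs.

*Proof:* Sampling takes at most $n/4$ periods. Quantization takes $O(\lambda^4)$ successive ballots, and hence $O(n/\lambda)$ periods. Relaying takes $O(\lambda^2B/Z)$ successive ballots, and hence $O(\lambda^4\sigma B^{d+1}/Z)$ periods.

If $B=Z$, the relay time is $\tilde O(n^{1+\gamma-\kappa(p+2)})=o(n)$. Otherwise $B\le2\lambda n^{(1-\alpha)/d}$, and the relay time is at most
$$C\lambda^{-1}n^{1+(\kappa(p+2)-\nu)/d}\le Cn/\lambda.$$

Ballots held in parallel use two tag numbers per cube, and they last at least $\lambda^2$ periods per cube. They therefore use $O(n/\lambda^2)$ numbers in an epoch. Sampling and handover use $o(n)$ numbers, by (5) for this epoch and the next. The sum over epochs is $o(T)$. ∎

**Conditioning on the contexts.** Except with negligible probability, the contexts have two properties.

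(i) Every window contains all earlier arrivals in the user's box and the adjacent boxes. Indeed, these boxes lie in a ball of radius $C/B$ about the user. The expected number of earlier arrivals in that ball is at most $Cn^\alpha\lambda^{-d}$. By the Chernoff bound, the actual number is below $\lfloor n^\alpha\rfloor$.

(ii) The number of arrivals is within a factor 2 of its expectation in every ballot, in every district during every sampling interval, and in every handover box. This also follows from the Chernoff bound, since all these expectations are at least $c\lambda^2$.

We fix contexts with these properties. Every quantization ballot then has at least $M$ voters, and every relay ballot has at least $\lambda\sigma$. Every handover box has at least $\lambda\sigma$ arrivals, where $\sigma$ refers to the epoch that reads it.

**The ideal process.** We first analyze the process in which comparison outcomes, published bits and handovers are read without error. The votes within a comparison still use noisy observations.

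**Lemma 4 (Comparison):** Condition on the past, and consider a comparison of $X$ with $y$. Let $z=X-y$. Except with negligible probability, the final margin has absolute value at least $\lambda\sigma$, and the outcome equals $\mathrm{sign}(z)$ if $|z|\ge w$. The expected outcome $g(z)$ is an odd function of $z$.

*Proof:* Oddness follows from the symmetry of the noise.

Consider one ballot with $M'\ge M$ voters. Let $\zeta$ be the quantity they observe with noise, and let $\zeta'$ be the resulting margin. The votes are independent. Their means all have the sign of $\zeta$, and have absolute value at least $c\min\{|\zeta|/\sigma,1\}$.

Because the means share a sign, $E\zeta'^2\ge M'$. Also
$$E\zeta'^4\le8(E\zeta')^4+CM'^2\le C(E\zeta'^2)^2.$$
The Paley–Zygmund inequality gives $P(|\zeta'|\ge\sqrt M/2)\ge c$ for every $\zeta$. So, except with negligible probability, one of the first $\lambda^2$ margins reaches $\sqrt M/2$ in absolute value.

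Now suppose that $|\zeta|\ge\sqrt M/2$. By (5), $|E\zeta'|\ge2\lambda\sqrt{M'}$. By Hoeffding's inequality, except with negligible probability, $\zeta'$ has the sign of $\zeta$ and
$$|\zeta'|\ge\tfrac12|E\zeta'|\ge\min\{3|\zeta|,cM\}.$$
Thus, once the level $\sqrt M/2$ is reached, the sign is preserved. After $\lambda$ further ballots, the margin is at least $cM\ge\lambda\sigma$ in absolute value, and it stays so. If $|z|\ge w$, this argument applies from the first ballot. ∎

Many quantized values are added in a district, so their errors must be centered as well as small.

**Lemma 5 (Quantization):** Given the past at the end of sampling, $|\hat X-X|\le5w$ except with negligible probability, and $E[\hat X-X]$ is negligible. The errors of different plots are independent.

*Proof:* By Lemma 4, except with negligible probability, $X$ stays within distance $w$ of the bisection interval. Then $b=X-a$ satisfies $|b|\le2w$, and hence $|\hat X-X|\le5w$. For such $a$, the oddness of $g$ gives
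$$E[\chi\mid a]=\frac1{6w}\int_{b-3w}^{b+3w}g(z)\,dz=\frac1{6w}\int_{3w-b}^{3w+b}g(z)\,dz.$$
In the last integral $z\ge w$, so $1-g(z)$ is negligible. Therefore $E[\chi\mid a]=b/(3w)$ and $E[\hat X\mid a]=X$, up to negligible terms. The remaining values of $a$ contribute negligibly, since $|\hat X-X|\le n+3w$ always.

Different plots read different tags, and use independent noise and independent parts of the seed. This gives the independence. ∎

**Accuracy.** Fix a cell, and let $\mu_k$ be the mean payoff of cluster $k$ at its center. By Assumptions 1 and 2, every item of $k$ has mean within $Cn^{-\kappa}$ of $\mu_k$ throughout the cell.

Let $k$ be active in stage $i$. Let $N$ and $S$ be the true count and payoff sum of its district in that stage. By (ii),
$$c\lambda^2\sqrt D/e_i\le N\le CD.$$
The district has $(V/Y)^d$ plots, and $w^2(V/Y)^d\le D$. Apply Hoeffding's inequality to the errors of Lemma 5, truncated at $5w$. Except with negligible probability,
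$$|\hat N_k-N|+|\hat S_k-S|\le C\lambda\sqrt D.$$
In particular, $\hat N_k\ge N/2$. Hoeffding's inequality for the payoffs gives $|S/N-\mu_k|\le\lambda/\sqrt N+Cn^{-\kappa}$, again except with negligible probability. Combining these bounds with (4),
$$|\hat\mu_k-\mu_k|\le\frac{C\lambda\sqrt D}N+\frac\lambda{\sqrt N}+Cn^{-\kappa}\le\frac{Ce_i}\lambda\le e_i.\tag{6}$$

**Regret.** Suppose that (6) holds in all epochs, cells and stages. Then a cluster maximizing $\mu_k$ is never eliminated, and every cluster that survives stage $i$ is within $4e_i$ of it. Since $e_{i-1}=2e_i$ and $e_1>1/2$, each sample taken in stage $i$ has regret at most $Ce_i$. The total regret of sampling in an epoch is therefore at most
$$\sum_{i\le J}2^{i-J-3}n\cdot Ce_i\le Cn\lambda^3/\sqrt D.$$

Every item of the winner has regret at most $Ce_J=C\lambda^2/\sqrt D$ throughout its cell. After the first epoch, every selection other than a sample is an item of the current or the previous winner. By (4), each such epoch has regret at most
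$$Cn^{1-\kappa}\lambda^{3+d(d+6)/2}.$$
The periods up to the end of the first epoch contribute $O(\sqrt T)$, which is $O(T^{1-\kappa})$ because $\kappa\le1/3$. Summing the geometric series over epochs proves the claimed bound for the ideal process.

**The actual process.** Run the actual and ideal processes with the same randomness. They agree until a user misreads an outcome, a published bit or a handover.

By (i), every ballot or handover tag that a user needs lies entirely in that user's window. By (ii) and Lemma 4, except with negligible probability, the relevant margins and handover counts of the ideal process have size at least $\lambda\sigma$. Competing handover tags have count zero. A misreading therefore requires a centered Gaussian variable of variance at most $2\sigma^2$ to exceed $\lambda\sigma$. This has probability at most $\exp(-\lambda^2/4)$, which is negligible.

The regret never exceeds $T$, so all the exceptional events together contribute $o(1)$. ∎
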